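\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[Dimension thresholds in stochastic approximation]{Dimension thresholds in the stochastic approximation of Pareto optima of squared distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

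\begin{abstract}
Consider the multiobjective problem whose objectives are the squared distances from finitely many points, in a strictly convex and G\^ateaux differentiable norm. The Pareto optimum with weights $t$ can be approximated by minimizing the average of $n$ objectives drawn at random with probabilities $t$. In finite dimension the averaged error is known to tend to $0$. We show that what can be said about its speed depends on the dimension. The error is $O(n^{-1/2})$ at every strictly positive weight in dimension two, and at a dense set of weights in dimension three. On the other hand, given any sequence $\epsilon_n\to0$, we construct $C^\infty$ strictly convex norms and three points for which the error is eventually at least $\epsilon_n$. In dimension three this happens outside a set of weights of arbitrarily small measure, and in every higher finite dimension it happens at all strictly positive weights. Finally, for three points in a suitable $C^\infty$ strictly convex renorming of $\ell_2$, the approximation fails at almost every weight, whatever the outcome of the draws, although it always succeeds at a residual set of weights.
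\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find out how far the approximation theorem of De Bernardi, Miglierina, Molho and Somaglia \cite[Theorem~4.4]{DMMS} can be improved for the most classical objectives, the squared distances from given points.

Let us describe that theorem. Under suitable convexity assumptions, the Pareto optima of $f_1,\dots,f_N$ are the minimum points $\phi(t)$ of the convex combinations $\sum t_if_i$. Draw $n$ objectives independently with probabilities $t_1,\dots,t_N$, minimize their average, and call $R_n(t)$ the expected distance of the result from $\phi(t)$. Beauzamy and Enflo \cite{BE} proved that $R_n$ decays like a power of $n$ for differentiable objectives that are uniformly convex of power type on a uniformly convex space. In \cite{DMMS} the power type condition is replaced by the much weaker small diameter property (SDP), and the conclusion is that $R_n\to0$ uniformly in $t$. An example shows that uniformity can be lost without the SDP. Two questions remain. Does some rate survive under the SDP, at least for typical weights? Does convergence survive without the SDP, once the weight is fixed?

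Both answers are negative, already for three objectives of the form
\[
f_i(x)=\nn{x-a_i}^2,
\]
where $\nn{\cdot}$ is a strictly convex norm of class $C^\infty$. Squared norms are the functions used in \cite[Remark~4.8]{DMMS} to go beyond \cite{BE}. The Pareto optima of such objectives are the minimal points of Beauzamy and Maurey \cite{BM}, which motivated \cite{BE}. In statistical language, $\phi(t)$ is the Fr\'echet mean of the law $\sum t_i\delta_{a_i}$, and $R_n(t)$ is the error of the sample Fr\'echet mean.

These objectives are rigid, since they are all translates of one even homogeneous function, and the rigidity produces thresholds in the dimension. In the following summary, norms are strictly convex and G\^ateaux differentiable, and weights are strictly positive. The upper bounds hold for all such norms and any number of points, with constants depending on the norm, the points and the weight. The examples use three points and a $C^\infty$ norm, which in (b) and (c) depends on an arbitrary prescribed sequence $\epsilon_n\to0$.
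\begin{enumerate}[(a)]
\item In dimension two, $R_n(t)=O(n^{-1/2})$ for every $t$.
\item In dimension three, $R_n(t)=O(n^{-1/2})$ for a dense set of weights, which contains a dense open set if the norm is $C^2$. However, we can have $R_n(t)\geq\epsilon_n$ for large $n$ outside a set of weights of arbitrarily small measure.
\item In each finite dimension $d\geq4$, we can have $R_n(t)/\epsilon_n\to\infty$ for \emph{every} $t$.
\item For equivalent norms on $\ell_2$, $R_n(t)\to0$ for a residual set of weights. However, for almost every $t$, the point $\phi(t)$ can lie at positive distance from the set of all possible outcomes of the procedure, for all $n$ together.
\end{enumerate}
In finite dimension the SDP is automatic. Hence (c) shows that the qualitative conclusion of \cite{DMMS} cannot be made quantitative at even one interior weight, and (b) shows that four is the least dimension in which this can occur.

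Slow convergence of sample Fr\'echet means is known on circles and spheres under the name of smeariness \cite{HH,EH}. Logarithmic rates appear in \cite[Example~3.4]{HEH}, and arbitrary rates for projected and extrinsic means in \cite{Sch}. Those examples concern specially tuned distributions. The minimax lower bound of \cite{HEH} comes from the proximity of a law with several means. In (c), by contrast, the space is linear, all means are unique, and one norm is slow for all the laws having a given three-point support. Finite-dimensional normed spaces are considered in \cite{TMM}, where the subject is uniqueness for polytope norms. In infinite dimension, Jaffe \cite{Jaffe} proves the law of large numbers for Fr\'echet means under an axiom of Kadec--Klee type, and (d) shows that it cannot simply be omitted. Earlier constructions in a related spirit are Brown's discontinuous metric projection \cite{Brown} and the smooth convex functions of Bolte and Pauwels \cite{BP}, among them one whose Tikhonov path has infinite length.

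Section~\ref{sec:prel} fixes the notation and provides a tool for building norms with prescribed gradients. Section~\ref{sec:argmin} studies the map $\phi$. We first prove the positive halves of (a), (b) and (d). In dimension three, a projection argument going back to N\"obeling shows that a non-planar Pareto surface, seen from one of the points $a_i$, fills an open set of directions, and in some of those directions the norm must be curved. We then show that one more dimension removes this obstruction. Section~\ref{sec:lower} contains the lower bounds (Theorem~\ref{t:main}) and their extension, in case (c), to arbitrary estimators.

\section{Notation and preliminaries}\label{sec:prel}

We collect first what we need about norms, and then what we need about the optimization problem. Unless otherwise stated, $(X,\|\cdot\|)$ is $\R^d$ or $\ell_2$ with its Hilbert norm, and gradients are taken with respect to its inner product.

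\subsection{Norms with prescribed gradients}

We call an equivalent norm $\nn{\cdot}$ on $X$ \emph{regular} if it is strictly convex and G\^ateaux differentiable. Differentiability of a norm is always meant away from the origin. We put
\[
Q=\tfrac12\nn{\cdot}^2,\qquad J=\nabla Q .
\]
The map $J$ is injective and $J(\lambda x)=\lambda J(x)$ for all real $\lambda$. Therefore $J(x),J(x')$ are linearly independent whenever $x,x'$ are.

Fix a $C^\infty$ function $\rho\colon\R\to[0,\infty)$ such that $\rho=0$ on $(-\infty,1]$, $\rho''>0$ on $(1,3)$, and $\rho(s)=s-2$ for $s\geq3$. Notice that $0<\rho'\leq1$ on $(1,\infty)$.

\begin{definition}
Let $Y$ be a Euclidean space, $Z$ a Hilbert space, and $\mathcal C=\{(p,z)\in Y\times Z:\|z\|<4\|p\|\}$. For $\theta\in C^\infty(\mathcal C)$, put
\[
[\theta]_r=\max_{0\leq j\leq r}\ \sup\{\|D^j\theta(p,z)\|:\|p\|=1,\ \|z\|<4\}.
\]
We say that $\theta$ is \emph{admissible} if it is convex in $z$, all the numbers $[\theta]_r$ are finite, and $\theta(\lambda p,\lambda z)=\lambda^2\theta(p,z)$ for all real $\lambda\neq0$.
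\end{definition}

If $\theta_1,\theta_2,\dots$ are admissible and the numbers $c_k\geq0$ are small enough, then $\sum c_k\theta_k$ is admissible, can be differentiated term by term, and has $[\cdot]_2$ as small as we wish. The next lemma turns admissible functions into norms by means of a partial Legendre transform.

\begin{lemma}\label{l:norm}
There is an absolute constant $\kappa\in(0,1]$ with the following property. If $\theta$ is admissible, strictly convex in $z$, and $[\theta]_2\leq\kappa$, then $Y\times Z$ has a regular $C^\infty$ norm such that
\begin{equation}\label{e:J}
J\big(p-\nabla_p\theta(p,z),\,z\big)=\big(p,\nabla_z\theta(p,z)\big)\qquad\text{if }p\neq0,\ \|z\|\leq\|p\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(p,z)$ be a smooth function of $\|z\|^2/\|p\|^2$, equal to $1$ for $\|z\|\leq2\|p\|$ and to $0$ for $\|z\|\geq3\|p\|$. For $\gamma>0$ define
\[
\Theta(p,z)=\gamma\|p\|^2\rho\big(\|z\|^2/\|p\|^2\big)+\chi(p,z)\theta(p,z).
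\]
For $\|z\|\geq3\|p\|$ this equals $\gamma(\|z\|^2-2\|p\|^2)$, and we use the latter formula also for $p=0$. Thus $\Theta$ is even, homogeneous of degree two, and $C^\infty$ away from the origin. The second derivatives of the two summands are bounded by $C\gamma$ and $C[\theta]_2$, where $C$ is absolute. Fix $\gamma$, and then $\kappa$, so that $\nabla\Theta$ is $\frac12$-Lipschitz and $C\kappa\leq\gamma$.

Each $\Theta(p,\cdot)$ is strictly convex. Indeed, for $\|z\|\leq2\|p\|$ it is the sum of a convex function and $\theta(p,\cdot)$, while for $\|z\|\geq2\|p\|$ its Hessian is at least $\gamma I$. Put
\[
Q(y,z)=\max_{p\in Y}\big\{\langle p,y\rangle-\tfrac12\|p\|^2+\Theta(p,z)\big\}.
\]
This function is even, homogeneous of degree two, and convex, being a supremum of convex functions. The expression in braces is strongly concave in $p$, so the maximum is attained at the unique $p$ with $y=p-\nabla_p\Theta(p,z)$. This $p$ is a Lipschitz function of $(y,z)$, and it is $C^\infty$ away from the origin by the inverse function theorem. Hence
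\[
\nabla Q(y,z)=\big(p,\nabla_z\Theta(p,z)\big)
\]
is Lipschitz and $C^\infty$ away from the origin, and \eqref{e:J} holds.

The gradient determines $p$, then $z$ by strict convexity of $\Theta(p,\cdot)$, and then $y$. So $\nabla Q$ is injective, and $Q$ is strictly convex. Finally, the choices $p=0$ and $p=y$ give $Q\geq\gamma\|z\|^2$ and $Q\geq\frac14(\|y\|^2-\|z\|^2)$. It follows that $\sqrt{2Q}$ is an equivalent norm with the required properties.
\end{proof}

\subsection{The multiobjective problem}

We follow the terminology of \cite{DMMS}. A \emph{U-function} on a reflexive space is a continuous, strictly convex, coercive function that is bounded on bounded sets. A continuous convex function $f$ has the SDP if, for all $x$ and $x^*\in\partial f(x)$, every minimizing sequence of $f-x^*$ converges in norm.

Let $\Sigma_N=\{t\in[0,1]^N:\sum t_i=1\}$, and let $\Sigma_N^\circ$ be the set of its points with strictly positive coordinates. Measure on $\Sigma_N$ means normalized Lebesgue measure. For U-functions $f_1,\dots,f_N$, we denote by $\phi(t)$ the minimum point of $u_t=\sum t_if_i$. The set $\phi(\Sigma_N)$ is bounded and coincides with the set of Pareto optima, and $\phi$ is continuous if all the $f_i$ have the SDP \cite[Remarks~3.2, 3.3 and Theorem~3.5]{DMMS}.

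Draw $n$ indices independently with probabilities $t_1,\dots,t_N$, and let $\hat t_n\in\Sigma_N\cap\frac1n\Z^N$ be the vector of their frequencies. The average of the corresponding objectives is $u_{\hat t_n}$, so the averaged error is
\[
R_n(t)=\E\|\phi(\hat t_n)-\phi(t)\|.
\]
We shall use several times that $\E\|\hat t_n-t\|^2\leq1/n$.

From now on, unless otherwise stated, $f_i=\nn{\cdot-a_i}^2$ for a regular norm. These are G\^ateaux differentiable U-functions. In finite dimension they have the SDP, because $f_i-x^*$ is coercive and has a unique minimum point. We have
\begin{equation}\label{e:opt}
x=\phi(t)\iff\sum_it_iJ(x-a_i)=0 .
\end{equation}
In particular, $\phi(t)=\sum t_ia_i$ whenever the points with positive weight are collinear.

All our examples use the three points
\begin{equation}\label{e:points}
a_1=(0,0),\qquad a_2=(-1,1),\qquad a_3=(1,1)
\end{equation}
of the $(\xi,\eta)$-plane, the remaining coordinates being zero. For $t\in\Sigma_3^\circ$ we write
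\[
\tau=1-t_1,\qquad\sigma=(t_3-t_2)/\tau,\qquad m=\sum t_ia_i=\tau(\sigma,1).
\]
Then $(\sigma,\tau)\in(-1,1)\times(0,1)$ are smooth coordinates on $\Sigma_3^\circ$. If $y$ belongs to the open triangle $\Delta=\{|\xi|<\eta<1\}$ with vertices \eqref{e:points}, then
\begin{equation}\label{e:cones}
y-a_1\in\{|\xi|<\eta\},\qquad y-a_2,\ y-a_3\in\{|\xi|>|\eta|>0\}.
\end{equation}

\section{The argmin map for convex combinations of squared distances}\label{sec:argmin}

This section first establishes the regularity that $\phi$ must have, and then shows how irregular it can be from dimension four on.

\begin{definition}
A weight $t$ is \emph{calm} if there is $C$ such that $\|\phi(s)-\phi(t)\|\leq C\|s-t\|$ for all $s\in\Sigma_N$. In this case $R_n(t)\leq Cn^{-1/2}$.
\end{definition}

Since $\phi$ is bounded, it suffices to check this for $s$ near $t$. We recall a standard criterion.

\begin{lemma}\label{l:growth}
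If $u_t(\phi(t)+v)\geq u_t(\phi(t))+c\|v\|^2$ for some $c>0$ and all small $v$, then $t$ is calm.
\end{lemma}

\begin{proof}
By convexity, after decreasing $c$, the inequality holds for all $v=\phi(s)-\phi(t)$. The objectives are Lipschitz on bounded sets, so
\[
c\|v\|^2\leq(u_t-u_s)(\phi(s))-(u_t-u_s)(\phi(t))\leq C\|s-t\|\,\|v\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:positive}
Let $\nn{\cdot}$ be a regular norm on $X$, let $a_1,\dots,a_N\in X$, and let $f_i=\nn{\cdot-a_i}^2$.
\begin{enumerate}[\rm(i)]
\item If $\dim X=2$, every $t\in\Sigma_N^\circ$ is calm.
\item If $\dim X=3$, the calm weights are dense in $\Sigma_N$. If the norm is $C^2$, they contain a dense open set.
\item For every $X$, the map $\phi$ is norm continuous at the points of a dense $G_\delta$ subset of $\Sigma_N$, and $R_n(t)\to0$ at these points. This holds for arbitrary U-functions on any reflexive space.
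\end{enumerate}
\end{theorem}

\begin{proof}
In (i) and (ii) we may assume that the $a_i$ are not collinear, since otherwise $\phi$ is affine. Then, for every $x$, two of the vectors $x-a_i$ are linearly independent.

(i) For $x\neq0$, the functional $J(x)/\nn{x}$ has dual norm one. Evaluating it at $x+v$ and squaring, we get
\[
\nn{x+v}^2\geq\nn{x}^2+2\langle J(x),v\rangle+\langle J(x),v\rangle^2/\nn{x}^2 .
\]
Let $x_i=\phi(t)-a_i$. By \eqref{e:opt},
\[
u_t(\phi(t)+v)-u_t(\phi(t))\geq\sum_{x_i\neq0}t_i\,\langle J(x_i),v\rangle^2/\nn{x_i}^2 .
\]
The vectors $J(x_i)$ span the plane, so Lemma~\ref{l:growth} applies.

(ii) Let $U\subset\Sigma_N^\circ$ be open and nonempty. We claim that $\phi(U)$ contains a homeomorphic copy of a closed disc. Take $t\in U$ and assume, relabelling, that $\phi(t)-a_1$ and $\phi(t)-a_2$ are independent. For $\beta$ in a small closed disc about $0\in\R^2$, let $s(\beta)\in U$ be the normalization of $(t_1+\beta_1,t_2+\beta_2,t_3,\dots,t_N)$. If $\phi(s(\beta))=\phi(s(\beta'))=x$, then \eqref{e:opt} gives
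\[
(\beta_1-\beta_1')J(x-a_1)+(\beta_2-\beta_2')J(x-a_2)=0.
\]
Since $x$ is close to $\phi(t)$, this forces $\beta=\beta'$. As $\phi$ is continuous, the claim follows.

Suppose first that $\phi(U)$ lies in every plane spanned by three non-collinear points $a_i$. By the claim there is only one such plane, and it then contains all the $a_i$. On $U$, the map $\phi$ coincides with the argmin map of the problem restricted to this plane. By (i), every $t\in U$ is calm.

Otherwise, after relabelling and shrinking $U$, the set $\phi(U)$ lies strictly on one side of the plane spanned by the non-collinear points $a_1,a_2,a_3$. Let $D\subset\phi(U)$ be a disc as in the claim. For a suitable vector $\nu$, the points on this side can be written uniquely as
\[
x=\lambda_1a_1+\lambda_2a_2+\lambda_3a_3+z\nu,\qquad\textstyle\sum\lambda_i=1,\quad z>0 .
\]
The coordinates $\xi_i=\lambda_i/z$ map $D$ homeomorphically onto a set $D'\subset\R^3$.

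One of the three projections of $D'$ onto the coordinate planes has an interior point. If not, these compact sets are nowhere dense. By Baire's theorem there is then $c\in\R^3$ such that, for all $i<j$, the set $(c_i,c_j)+\Q^2$ misses the corresponding projection. Hence every point of $D'-c$ has at most one rational coordinate. But the set of all such points of $\R^3$ has topological dimension one, whereas a disc has dimension two \cite[Chapters~II--IV]{HW}.

Say that the $(\xi_2,\xi_3)$-projection has an interior point. Since
\[
x-a_1=z\big(\nu+\xi_2(a_2-a_1)+\xi_3(a_3-a_1)\big),
\]
the cone $\{r(x-a_1):x\in D,\ r>0\}$ contains a closed ball $B$, with centre $x_0$. By strict convexity, for small $c>0$ the function $Q(x)-\langle J(x_0),x\rangle-c\|x-x_0\|^2$ is larger on $\partial B$ than at $x_0$. So it attains its minimum over $B$ at an interior point $x$, where
\begin{equation}\label{e:curved}
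Q(x+v)\geq Q(x)+\langle J(x),v\rangle+c\|v\|^2\qquad\text{for small }v .
\end{equation}
By homogeneity, \eqref{e:curved} holds at every positive multiple of $x$, hence at $\phi(t)-a_1$ for some $t\in U$. Since $t_1>0$ and the other objectives are convex, \eqref{e:opt} and Lemma~\ref{l:growth} show that $t$ is calm.

If the norm is $C^2$, then \eqref{e:curved} implies that $D^2Q$ is positive definite at $\phi(t)-a_1\neq0$. This persists for the weights near $t$, which are therefore calm too.

(iii) If $t^k\to t$, then $u_{t^k}\to u_t$ uniformly on bounded sets, so $\phi(t^k)$ is a bounded minimizing sequence for $u_t$. Its only weak cluster point is $\phi(t)$. Thus $\phi$ is weakly continuous, and its range lies in the separable closed span of $\phi(\Sigma_N\cap\Q^N)$.

We conclude by the classical category argument. Cover the range by countably many closed balls of radius $1/k$. Their preimages are closed, so the union $U_k$ of their interiors is dense, and $\phi$ is norm continuous at each point of $\bigcap_kU_k$. At such a point $R_n(t)\to0$, because $\phi$ is bounded and $\hat t_n\to t$ in probability.
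\end{proof}

In dimension four, the three cones over the Pareto surface need not have interior points, and we can flatten the norm along all of them. The next proposition exploits this to insert an arbitrary continuous function into $\phi$.

\begin{proposition}\label{p:realize}
There are smooth maps $y\colon\Sigma_3^\circ\to\R^2$ and $h,\alpha\colon\Sigma_3^\circ\to\R$, with $h$ nowhere zero and $\alpha$ bounded and without critical points, having the following property. Let $Z$ be $\R^k$ or $\ell_2$. Let $W\colon\R\to Z$ have compact support and continuous coordinates, and let $\|W\|\leq\frac12$. Then there is a regular $C^\infty$ norm on $\R^3\times Z$ for which the argmin map of the points \eqref{e:points} is
\[
\phi(t)=\big(y(t),\,h(t),\,h(t)W(\alpha(t))\big),\qquad t\in\Sigma_3^\circ .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a problem in $\R^3$.} Let $g\in C^\infty(\R)$ be positive on $(-1,1)$ and zero elsewhere. Put $\Gamma(\xi,\eta)=\eta g(\xi/\eta)$, with $\Gamma(\xi,0)=0$. This function is odd, homogeneous of degree one, and smooth away from the origin. In particular, $\nabla\Gamma$ is bounded and $\Gamma\nabla\Gamma$ is Lipschitz. For $p=(\xi,\eta,\zeta)$ define
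\[
\theta_0(p)=\lambda\,\zeta\,\Gamma(\xi,\eta)\,\chi\big((\xi,\eta),\zeta\big),
\]
where $\chi$ is the cut-off from the proof of Lemma~\ref{l:norm} and $\lambda>0$ is a small constant. Regarded as a function of $(p,z)$, $\theta_0$ is admissible, and we may assume $[\theta_0]_2\leq\kappa/2$. Below, $C$ denotes constants independent of $\lambda$ and $t$.

By the contraction principle and the implicit function theorem, the equation
\begin{equation}\label{e:q}
q=(\sigma,1)+\lambda^2\tau^2\,\Gamma(q)\nabla\Gamma(q)
\end{equation}
has a unique solution $q=(q_1,q_2)$, which depends smoothly on $t$. We have $|\Gamma(q)-g(\sigma)|\leq C\lambda^2|\Gamma(q)|$. Hence, for small $\lambda$,
\begin{equation}\label{e:qbounds}
\tfrac12g(\sigma)\leq\Gamma(q)\leq2g(\sigma),\qquad\tfrac12\leq q_2\leq2,\qquad\|\partial_\tau q\|\leq C\lambda^2g(\sigma),
\end{equation}
where the last bound is obtained by differentiating \eqref{e:q}. Define
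\[
p_1=\tau\big(q,\lambda\tau\Gamma(q)\big),\qquad w=p_1-\nabla\theta_0(p_1),\qquad p_i=w-a_i\quad(i=2,3).
\]
The cut-off equals $1$ near $p_1$, so
\[
\nabla\theta_0(p_1)=\tau\big(\lambda^2\tau\Gamma(q)\nabla\Gamma(q),\,\lambda\Gamma(q)\big).
\]
Thus \eqref{e:q} says that $p_1-\tau\nabla\theta_0(p_1)=(m,0)$. Consequently $w=(m,0)-t_1\nabla\theta_0(p_1)$, and
\begin{equation}\label{e:balance}
\sum t_ip_i=w+t_1\nabla\theta_0(p_1)-(m,0)=0 .
\end{equation}
Write $w=(y,h)$. Then $h=-\lambda t_1\tau\Gamma(q)\neq0$. Since $g(\sigma)\leq C(1-|\sigma|)$ and $\tau(1-|\sigma|)=2\min\{t_2,t_3\}$, we also have $\|y-m\|\leq C\lambda^2\min_it_i$. So $y\in\Delta$ if $\lambda$ is small. By \eqref{e:cones}, $\theta_0$ vanishes near $p_2$ and $p_3$, and therefore
\begin{equation}\label{e:w}
p_i-\nabla\theta_0(p_i)=w-a_i\qquad(i=1,2,3).
\end{equation}

The vectors $p_2,p_3$ have the same last two coordinates. By \eqref{e:balance}, the ratio $\zeta/\eta$ takes the same value at $p_1$, $p_2$ and $p_3$, namely
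\[
\alpha=\lambda\tau\,\Gamma(q)/q_2 .
\]
This function is bounded. By \eqref{e:qbounds}, $\partial_\tau\alpha\geq\lambda(\frac14-C\lambda^2)g(\sigma)>0$ for small $\lambda$. We now fix $\lambda$.

\emph{Step 2: the remaining coordinates.} For $p\in\R^3\setminus\{0\}$ put
\[
\Psi(p)=\big(\zeta-\partial_\zeta\theta_0(p)\big)\,W(\zeta/\eta)\quad\text{if }\eta\neq0,\qquad\Psi(p)=0\quad\text{if }\eta=0 .
\]
The map $\Psi$ is odd and homogeneous of degree one, and $\|\Psi(p)\|\leq\|p\|$. Its coordinates $\Psi_j$ are continuous. Indeed, $\Psi$ vanishes near the points with $\eta=0\neq\zeta$, and the first factor tends to $0$ at the points with $\eta=\zeta=0$. By \eqref{e:w}, the first factor equals $h$ at each $p_i$. Hence
\begin{equation}\label{e:Psi}
\Psi(p_1)=\Psi(p_2)=\Psi(p_3)=hW(\alpha).
\end{equation}

For each coordinate $j$ and each $l\geq1$, choose $b_{jl}\in C^\infty(\R^3\setminus\{0\})$, odd and homogeneous of degree one, with $|b_{jl}(p)-\Psi_j(p)|\leq\|p\|/l$. The functions
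\[
\theta_{jl}(p,z)=\|p\|^2\rho\big(l^2(z_j-b_{jl}(p))^2/\|p\|^2\big)
\]
are admissible, and they vanish together with their gradients where $z=\Psi(p)$. Moreover, $\partial^2_{z_j}\theta_{jl}>0$ where $|z_j-\Psi_j(p)|>2\|p\|/l$.

Take $c_{jl}>0$ so small that $\theta=\theta_0+\sum c_{jl}\theta_{jl}$ is admissible with $[\theta]_2\leq\kappa$. For fixed $p$ and $j$, the sum over $l$ is a function of $z_j$ whose second derivative is positive except possibly at $\Psi_j(p)$. Thus $\theta$ is strictly convex in $z$, and Lemma~\ref{l:norm} provides a norm. By \eqref{e:J}, \eqref{e:w} and \eqref{e:Psi},
\[
J\big(w-a_i,\,hW(\alpha)\big)=(p_i,0)\qquad(i=1,2,3).
\]
The conclusion follows from \eqref{e:balance} and \eqref{e:opt}.
\end{proof}

\begin{remark}\label{r:transfer}
On the boundary of $\Sigma_3$ we have $\phi(s)=\sum s_ia_i$. Extend $h$ and $\alpha$ by zero to the boundary. For all $s,t\in\Sigma_3$, both $|h(s)-h(t)|$ and $\|h(s)W(\alpha(s))-h(t)W(\alpha(t))\|$ are at most $\|\phi(s)-\phi(t)\|$. Hence
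\begin{equation}\label{e:transfer}
\|\phi(s)-\phi(t)\|\geq\tfrac12|h(t)|\,\|W(\alpha(s))-W(\alpha(t))\| .
\end{equation}
\end{remark}

\section{Lower bounds for the approximation of the solutions}\label{sec:lower}

In our notation, the theorem whose limits we are testing reads as follows.

\begin{theorem}[{\cite[Theorem~4.4]{DMMS}}]\label{t:DMMS}
If $f_1,\dots,f_N$ are G\^ateaux differentiable U-functions with the SDP on a uniformly convex Banach space, then $\sup_{t\in\Sigma_N}R_n(t)\to0$.
\end{theorem}

It applies to the squared distances in any finite-dimensional regular norm, and in particular to the examples in the first two parts of our main result.

\begin{theorem}\label{t:main}
Let $(\epsilon_n)$ be a sequence of positive numbers tending to $0$, let $a_1,a_2,a_3$ be the points \eqref{e:points}, and let $f_i=\nn{\cdot-a_i}^2$.
\begin{enumerate}[\rm(i)]
\item For every $\delta>0$ there are a regular $C^\infty$ norm on $\R^3$ and a compact set $K\subset\Sigma_3^\circ$ of measure at least $1-\delta$ such that $\inf_{t\in K}R_n(t)\geq\epsilon_n$ for all large $n$.
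\item For every integer $d\geq4$ there is a regular $C^\infty$ norm on $\R^d$ such that $R_n(t)/\epsilon_n\to\infty$ for every $t\in\Sigma_3^\circ$.
\item There is a regular $C^\infty$ norm on $\ell_2$ such that, for almost every $t\in\Sigma_3$,
\[
\inf\big\{\|\phi(s)-\phi(t)\|:s\in\Sigma_3\cap\Q^3\big\}>0 .
\]
In particular, $\inf_nR_n(t)>0$ for almost every $t$.
\end{enumerate}
\end{theorem}

Theorem~\ref{t:positive} shows the limits of each part. Part (i) is false in the plane, and in $\R^3$ the set $K$ must be nowhere dense if $\sqrt n\,\epsilon_n\to\infty$. Part (ii) is false in $\R^3$. Part (iii) is false in finite dimension by Theorem~\ref{t:DMMS}, and in $\ell_2$ ``almost every'' cannot be replaced by ``every irrational'' or ``residually many''.

For (ii) we need a function that oscillates on all the lattices $\frac1n\Z^3$ at once. We obtain it by a random choice, using McDiarmid's inequality \cite{McD}: if $Y$ is a function of finitely many independent variables, and changing the $a$-th one changes $Y$ by at most $c_a$, then $\Prob(Y\leq\E Y-r)\leq\exp(-2r^2/\sum c_a^2)$ for $r>0$.

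\begin{lemma}\label{l:osc}
Let $\alpha\colon\Sigma_3\to[-M,M]$ be $C^1$ and without critical points on $\Sigma_3^\circ$, and let $0<\epsilon_n\to0$. There is a continuous compactly supported $W\colon\R\to[-\frac12,\frac12]$ such that
\[
\epsilon_n^{-1}\,\E\big|W(\alpha(\hat t_n))-W(\alpha(t))\big|\to\infty\qquad\text{for every }t\in\Sigma_3^\circ .
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon_n\geq1/n$. Choose $n_1<n_2<\cdots$ with $\sqrt{\epsilon_n}\leq\lambda_k:=2^{-k-1}$ for $n\geq n_k$. Let $A_k$ be the finite set of values of $\alpha$ on the sets $\Sigma_3\cap\frac1n\Z^3$, $n<n_{k+1}$. Let $W_k$ be the continuous function that equals a uniform random sign at each point of $A_k$, vanishes outside $(-M-1,M+1)$, and is affine in between. All the signs, for all $k$, are independent. Put $W=\sum_k\lambda_kW_k$.

Let $\pi_{n,t}$ be the law of $\alpha(\hat t_n)$, and set
\[
Y_n(t)=\sum_{a,b}\pi_{n,t}(a)\pi_{n,t}(b)\,|W(a)-W(b)| .
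\]
For every choice of the signs, $Y_n(t)\leq2\,\E|W(\alpha(\hat t_n))-W(\alpha(t))|$. Let $G_n$ be the set of $t\in\Sigma_3\cap n^{-2}\Z^3$ with $\max_a\pi_{n,t}(a)\leq n^{-1/4}$.

Fix $n\geq256$ with $n_k\leq n<n_{k+1}$, fix $t\in G_n$, and condition on all $W_j$ with $j\neq k$. For distinct $a,b\in A_k$, the variable $W_k(a)-W_k(b)$ is symmetric with mean absolute value $1$. So the conditional mean of $|W(a)-W(b)|$ is at least $\lambda_k$, and that of $Y_n(t)$ is at least $\lambda_k(1-n^{-1/4})\geq\frac34\lambda_k$. Changing the sign at $a$ changes $Y_n(t)$ by at most $4\lambda_k\pi_{n,t}(a)$. By McDiarmid's inequality,
\[
\Prob\big(Y_n(t)\leq\lambda_k/2\big)\leq\exp(-n^{1/4}/128).
\]
Since $G_n$ has at most $(n^2+1)^2$ points, the Borel--Cantelli lemma yields a choice of signs such that $Y_n\geq\frac12\sqrt{\epsilon_n}$ on $G_n$ for all large $n$. We fix this choice.

Now let $t\in\Sigma_3^\circ$. We claim that $\max_a\pi_{n,t}(a)=O(n^{-1/2})$. There are a ball $B$ about $t$, with closure in $\Sigma_3^\circ$, and an edge of $\Sigma_3$ such that $\alpha$ is strictly monotone along the segments of $B$ parallel to that edge. Conditionally on the frequency of the opposite vertex, $\hat t_n$ has a binomial law on a line parallel to the edge, with a fixed parameter in $(0,1)$. If the line meets $B$, the number of trials is at least a fixed multiple of $n$, so every atom has mass $O(n^{-1/2})$. At most one atom in $B$ satisfies $\alpha=a$. Since $\Prob(\hat t_n\notin B)=O(1/n)$, the claim follows.

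Choose $t'\in\Sigma_3\cap n^{-2}\Z^3$ within $O(n^{-2})$ of $t$. The laws $\pi_{n,t}$ and $\pi_{n,t'}$ differ by $O(1/n)$ in total variation. Therefore $t'\in G_n$ for large $n$, and $Y_n(t)\geq\frac12\sqrt{\epsilon_n}-O(1/n)$. Dividing by $\epsilon_n\geq1/n$ gives the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, parts {\rm(ii)} and {\rm(iii)}]
Let $h$ and $\alpha$ be as in Proposition~\ref{p:realize} and Remark~\ref{r:transfer}.

(ii) Apply Proposition~\ref{p:realize} with $Z=\R^{d-3}$, taking the function of Lemma~\ref{l:osc} as the first coordinate of $W$ and zero as the others. The assertion follows from \eqref{e:transfer}.

(iii) The set $A=\alpha(\Sigma_3\cap\Q^3)$ is countable and bounded. Choose open sets $O_k\supset A$, $k\geq1$, of length less than $1/k$ and contained in a fixed bounded interval. The indicator function of $O_k$ is lower semicontinuous, so it can be written as $\sum_j\beta_{kj}^2$ with continuous functions $\beta_{kj}$. Apply Proposition~\ref{p:realize} with $Z=\ell_2$ and
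\[
W=(2^{-k-1}\beta_{kj})_{k,j},
\]
which satisfies $\|W\|^2\leq1/12$.

Since $\alpha$ has no critical points in $\Sigma_3^\circ$, preimages of null sets are null. So, for almost every $t\in\Sigma_3^\circ$, there is $k$ with $\alpha(t)\notin O_k$. The $k$-th block of $W$ vanishes at $\alpha(t)$ and has norm $2^{-k-1}$ at every point of $A$. By \eqref{e:transfer}, $\|\phi(s)-\phi(t)\|\geq2^{-k-2}|h(t)|$ for every rational $s$.
\end{proof}

In dimension three there is no spare coordinate, and the direction in which the norm is flat has to vary with the weight. We arrange this by a convex function whose curvature is concentrated on a small dense open set. We then displace the minimum points at the rational weights by perturbations supported in thin sectors.

\begin{proof}[Proof of Theorem~\ref{t:main}, part {\rm(i)}]
It suffices to find, for $0<\delta<1/10$, a set $K$ whose complement has measure at most $C\delta$, with $C$ absolute. We use Lemma~\ref{l:norm} with $Y=\R^2$ and $Z=\R$, and we write $p=(\xi,\eta)$ and $T_\delta=\{t\in\Sigma_3:\min_it_i\geq\delta\}$.

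\emph{Step 1: the form of $\theta$.} Let $\omega\colon\R^2\setminus\{0\}\to[0,1]$ be smooth, even and homogeneous of degree zero. By \eqref{e:cones}, we can require that it vanish near the lines $\eta=0$ and $\xi=\pm\eta$, and that it equal $1$ near all the points $m(t)-a_i$, $t\in T_\delta$. Let $\iota$ be the indicator function of $\{|\xi|<|\eta|\}$.

Enumerate $\Q$ as $(b_k)_{k\geq1}$, and put
\[
\ell_k=\delta2^{-k},\qquad I_k=(b_k-\ell_k,b_k+\ell_k),\qquad B_k(v)=\ell_k\,\rho\big(2+(v-b_k)/\ell_k\big).
\]
Then $0\leq B_k'\leq1$, and $B_k''$ is positive on $I_k$ and zero elsewhere. We consider the functions
\begin{equation}\label{e:theta}
\theta(p,z)=c_0(1-\omega(p))z^2+\sum_{k\geq1}c_k\,\omega(p)\,\eta^2B_k\Big(\frac z\eta+\iota(p)\Big)-\sum_{k\geq1}d_k\,z\,\eta\,g_k\Big(\frac\xi\eta\Big),
\end{equation}
where $c_k,d_k\geq0$, and each $g_k\colon\R\to[0,1]$ is smooth with compact support in $(-1,1)$. The terms of the two series are defined to be zero where $\eta=0$. Every term, taken with its sign, is admissible. If all the $c_k$ are positive, then $\theta$ is strictly convex in $z$, because $\bigcup I_k$ is dense.

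\emph{Step 2: points where the gradient of $u_t$ is vertical.} For $t\in T_\delta$ and $0\leq r\leq\delta$, put $\mu=t_1/\tau\leq1/\delta$. Given $p=(\xi,\eta)$, define
\[
p_1=p,\qquad p_i=m-a_i-\mu(p-m)\quad(i=2,3),\qquad z=-\mu\eta(\tau-r).
\]
Then $\sum t_ip_i=0$, and both $p_2$ and $p_3$ have second coordinate $-\mu\eta$.

For $p=m$ we have $|z|=t_1(\tau-r)$, $\|p_1\|\geq\tau$, and $\|p_2\|,\|p_3\|\geq t_1$. By compactness, there is a closed disc about $m$, of radius depending only on $\delta$, such that for $p$ in this disc
\[
0<\eta<2,\qquad|z|<\|p_i\|,\qquad\omega=1\text{ near }p_i,
\]
and each $p_i$ lies in the same region \eqref{e:cones} as $m-a_i$.

Let $\theta$ be an admissible function of the form \eqref{e:theta}, with $[\theta]_2\leq\kappa$ sufficiently small in terms of $\delta$. By the contraction principle, the equation
\begin{equation}\label{e:fixed}
p=m+\tau\big(\nabla_p\theta(p_1,z)-\nabla_p\theta(p_2,z)\big)
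\end{equation}
has a unique solution $p^\theta(t,r)$ in the disc. The map $p^\theta-m$ has supremum norm and Lipschitz constant at most $C_\delta[\theta]_2$, and
\begin{equation}\label{e:stable}
\|p^\theta(t,r)-p^{\theta'}(t,r)\|\leq C_\delta[\theta-\theta']_2
\end{equation}
for any two such functions. The corresponding height $z(t,r)$ differs from $-t_1(\tau-r)$ by a function with Lipschitz constant at most $C_\delta[\theta]_2$. We may therefore assume that, for $s,t\in T_\delta$,
\begin{gather}
z(s,r)-z(t,0)\geq\tfrac12\delta r-2\|s-t\|,\label{e:height}\\
\|p^\theta(s,0)-p^\theta(t,0)\|\geq\tfrac12\|m(s)-m(t)\|.\label{e:bilip}
\end{gather}

Near $(p_2,z)$ and $(p_3,z)$, the function $\theta$ is given by one and the same expression, which does not involve the first coordinate. So $\nabla_p\theta(p_2,z)=\nabla_p\theta(p_3,z)$. Together with \eqref{e:fixed} and $1+\mu=1/\tau$, this shows that
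\[
y=a_i+p_i-\nabla_p\theta(p_i,z)
\]
does not depend on $i$. The argument of $B_k$ in \eqref{e:theta} equals $\tau+\mu r$ at $(p_1,z)$, and $\tau-r$ at $(p_2,z)$ and $(p_3,z)$.

Suppose that all the $c_k$ are positive, and consider the norm given by Lemma~\ref{l:norm}. By \eqref{e:J},
\begin{equation}\label{e:grad}
\nabla u_t(y,z)=2\sum t_i\big(p_i,\partial_z\theta(p_i,z)\big)=\big(0,\,2t_1\eta\,D(t,r)\big),
\end{equation}
where, with $(\xi,\eta)=p^\theta(t,r)$,
\[
D(t,r)=\sum_{k\geq1}c_k\big(B_k'(\tau+\mu r)-B_k'(\tau-r)\big)-\sum_{k\geq1}d_k\,g_k(\xi/\eta).
\]

\emph{Step 3: choice of the parameters.} Put $r_k=\delta\ell_k$. Choose $n_1<n_2<\cdots$ so that, for $n\geq n_k$ and all $t$,
\[
\epsilon_n\leq\delta r_k/8,\qquad\Prob\big(\|\hat t_n-t\|\leq\delta r_k/8\big)\geq\tfrac12 .
\]
Let $S_k$ be the finite set of $s\in T_\delta$ such that $ns\in\Z^3$ for some positive integer $n<n_{k+1}$.

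We choose $c_0,c_1,g_1,d_1,c_2,g_2,d_2,\dots$ in this order, with all coefficients positive. Once $c_k$ has been chosen, let $\theta_k$ be the sum of the terms of \eqref{e:theta} defined so far. The slopes $\xi/\eta$ of the points $p^{\theta_k}(s,r_k)$, $s\in S_k$, form a finite subset of $(-1,1)$. Take $g_k$ equal to $1$ near this set, with $\{g_k>0\}$ of length at most $\ell_k$.

We take the coefficients so small that the final function $\theta$ is admissible, that $\theta$ and all the $\theta_k$ satisfy the smallness assumptions of Step 2, and that, for every $k$,
\begin{equation}\label{e:choice}
\sum_{j>k}c_j<d_k,\qquad g_k(\xi/\eta)=1\ \text{ for }(\xi,\eta)=p^\theta(s,r_k),\ s\in S_k .
\end{equation}
This is possible because, by \eqref{e:stable}, the second condition only requires $[\theta-\theta_k]_2$ to be small. Each coefficient is thus subject to finitely many positive upper bounds, all determined by earlier choices.

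\emph{Step 4: the estimate.} Let $K$ be the compact set of $t\in T_{2\delta}$ such that, for every $k$,
\[
|\tau-b_k|\geq3\ell_k,\qquad g_k(\xi/\eta)=0\ \text{ for }(\xi,\eta)=p^\theta(t,0).
\]
The first condition removes strips of total width at most $6\delta$. The second removes the preimage under $p^\theta(\cdot,0)$ of a union of sectors in $\{0<\eta<2\}$, of area at most $2\delta$. By \eqref{e:bilip}, the complement of $K$ has measure at most $C\delta$.

Let $t\in K$. Then $D(t,0)=0$, so the last coordinate of $\phi(t)$ is $z(t,0)$, by \eqref{e:grad}. Let $n_k\leq n<n_{k+1}$, and let $s$ be a value of $\hat t_n$ with $\|s-t\|\leq\delta r_k/8$. Then $s\in S_k$. The interval
\[
[\tau(s)-r_k,\ \tau(s)+\mu(s)r_k]
\]
lies within $2\ell_k$ of $\tau(t)$, so it misses $I_1,\dots,I_k$. Thus $B_1',\dots,B_k'$ are constant on it, and \eqref{e:choice} gives
\[
D(s,r_k)\leq\sum_{j>k}c_j-d_k<0 .
\]
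By \eqref{e:grad} and the convexity of $u_s$, the last coordinate of $\phi(s)$ is at least $z(s,r_k)$. Now \eqref{e:height} yields $\|\phi(s)-\phi(t)\|\geq\delta r_k/4$. Such values $s$ occur with probability at least $\frac12$. Hence $R_n(t)\geq\delta r_k/8\geq\epsilon_n$, for every $t\in K$ and every $n\geq n_1$.
\end{proof}

The slow convergence in (ii) is not a defect of the particular procedure. An application of Le Cam's two-point method shows that no other use of the sample helps, even when the norm and the points are known.

\begin{corollary}
The norm in Theorem~\ref{t:main}{\rm(ii)} can be chosen so that the following also holds. For every nonempty open $U\subset\Sigma_3^\circ$ and every sequence of $\R^d$-valued functions $\Phi_n$ of the $n$ drawn indices,
\[
\epsilon_n^{-1}\sup_{t\in U}\E_t\|\Phi_n-\phi(t)\|\to\infty,
\]
where $\E_t$ denotes expectation when the indices are drawn with probabilities $t$.
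\end{corollary}

\begin{proof}
We may assume $\epsilon_n\geq1/n$. Let $B\subset U$ be a closed ball with centre $t$, and let
\[
\omega_n=\sup\{\|\phi(s)-\phi(s')\|:s,s'\in B,\ \|s-s'\|\leq n^{-1/2}\}.
\]
Subdividing the segment from $t$ to $\hat t_n$ when $\hat t_n\in B$, we obtain
\[
R_n(t)\leq\omega_n\,\E\big(1+\sqrt n\,\|\hat t_n-t\|\big)+O(1/n)\leq2\omega_n+O(1/n).
\]
Thus $\omega_n/\epsilon_n\to\infty$.

For $s,s'$ as above, the laws $P,P'$ of the two samples have Kullback--Leibler divergence at most $n\sum(s_i-s_i')^2/s_i'\leq C$, where $C$ depends only on $B$. Hence $\sum\min\{P,P'\}\geq\frac12e^{-C}$, by \cite[Lemma~2.6]{Ts}. The triangle inequality gives
\[
\E_s\|\Phi_n-\phi(s)\|+\E_{s'}\|\Phi_n-\phi(s')\|\geq\tfrac12e^{-C}\|\phi(s)-\phi(s')\|,
\]
and it remains to take the supremum over $s,s'$.
\end{proof}

\begin{remark}
The $\ell_2$-sum of the four-dimensional example and a Hilbert space has the same argmin map, and its squared distances are differentiable and have the SDP. So the absence of a rate at every interior weight also occurs, under the hypotheses of Theorem~\ref{t:DMMS}, in infinite dimension.

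In Theorem~\ref{t:main}(iii), on the other hand, the SDP necessarily fails. The Pareto set of those three points is not even norm compact, since otherwise the weakly continuous map $\phi$ would be norm continuous; compare \cite[Corollary~3.8]{DMMS}.
\end{remark}

\begin{remark}
For $C^2$ norms on $\R^3$, Theorem~\ref{t:positive}(ii) shows that $\delta$ cannot be replaced by $0$ in Theorem~\ref{t:main}(i). For regular norms on $\R^3$ that are not $C^2$, we have only proved that the calm weights are dense. We do not know whether they must have positive measure.
\end{remark}

\end{document}
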